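\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,algorithmic}
\usepackage[margin=1.3in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{alg}[equation]{Algorithm}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\bigskip}
\newcommand{\Rn}{{\bf R}^n}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Separating zero from a line segment by BFGS rescaling: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo and Lewis bounded the number of unit-step BFGS updates needed to separate zero from a line segment. We derive their bound from one orthogonal decomposition: each update shortens the segment, while the line containing it comes no closer to zero. The same decomposition reduces the bound to essentially its logarithm. Brief trace calculations also recover their theorems on quadratics and the unit ball, and prove their conjecture about the unit ball.
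\end{abstract}

\section{Introduction}
We study the BFGS matrix update as a way of rescaling a convex function on $\Rn$. If the function is the support function of a compact convex set, then a descent direction at the origin amounts to a hyperplane separating that set from zero. One can look for such a hyperplane by updating the matrix repeatedly, never moving the point and never searching along a line.

Motivated by the practical success of BFGS on nonsmooth problems \cite{LO}, Guo and Lewis \cite{GL} investigated this idea. Their paper culminates in a complexity theorem \cite[Theorem 8.9]{GL}, which we take as its main result: a segment $[c,d]$ that misses zero is separated from it within
\begin{equation} \label{K}
K ~=~ \frac{\|c-d\|^4}{\|c\|^2\|d\|^2-(c^Td)^2}
\end{equation}
iterations. Their proof, the only one we know of, tracks the quantity $\gamma=K^{-1/2}$. After a reduction to special coordinates it uses three lemmas: an upper bound on $\gamma$ before termination, the growth estimate $\gamma_+\ge\gamma+\gamma^3$, and a comparison principle for this nonlinear recurrence.

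Our starting point is that $K=\|c-d\|^2/\delta^2$, where $\delta$ is the distance from zero to the line through $c$ and $d$. We show that each update removes at least $\delta^2$ from the squared length of the segment, and the theorem follows. No coordinates or nonlinear recurrence are needed, and the only tool is the theorem of Pythagoras.

The argument has several relatives. The way of counting resembles Novikoff's analysis of the perceptron \cite{Nov}. Xie and W\"achter \cite{XW} proved finite termination of BFGS with an Armijo--Wolfe line search on convex functions that have two linear pieces and are unbounded below. Their recurrences (III.15) and (III.16) are counterparts of our identity (\ref{secant}). Also with a line search, Xie \cite{Xie} controls the Hessian approximation along directions insensitive to jumps in the gradient; our observation about the distance to the line is a dual form of that idea. We use no results from these papers, or from \cite{GL}.

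Section \ref{segments} contains the proof, and can be read on its own. Sections \ref{quadratics} and \ref{ball} give short proofs of the other multivariate theorems in \cite{GL}, and of the conjecture posed there.

\section{The update and its factors}
We first fix notation. Given a symmetric positive-definite matrix $H$ and vectors $g\ne0$ and $g_+$, set
\[
s=-Hg,\qquad y=g_+-g,\qquad \rho=g^THg,\qquad \tau=s^Ty .
\]
When $\tau>0$, the {\em unit-step BFGS update} of $H$ is
\begin{equation} \label{bfgs}
H_+=VHV^T+\frac{ss^T}{\tau},\qquad\mbox{where}\quad V=I-\frac{sy^T}{\tau}.
\end{equation}
Because $VHg=-Vs=0$, we have the familiar product form
\[
H_+=UHU^T,\qquad\mbox{where}\quad U=V-\frac{sg^T}{\sqrt{\rho\tau}} .
\]
The rule $\det(I-sq^T)=1-q^Ts$ gives $\det U=\sqrt{\rho/\tau}$. Hence $H_+$ is positive definite, and
\begin{equation} \label{det}
\det H_+=\frac{\rho}{\tau}\det H .
\end{equation}
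For later use we also note that the unit vector $u=s/\|s\|$ satisfies
\begin{equation} \label{cs}
u^THu ~\ge~ \frac{(u^THg)^2}{g^THg} ~=~ \frac{\|s\|^2}{\rho},
\end{equation}
by the Cauchy--Schwarz inequality.

To see the update as a rescaling, write $H=T^TT$, $c=Tg$ and $d=Tg_+$. Then the factor $TU^T$ of $H_+$ equals $WT$, for the matrix $W$ in the algorithm below.

\section{Pythagoras and line segments} \label{segments}
The following procedure is \cite[Algorithm 8.3]{GL}, written in matrix notation. Its input is a pair of distinct nonzero vectors $c,d\in\Rn$.

\begin{alg}[BFGS rescaling of a segment] \label{alg}
{\rm
\begin{algorithmic}
\STATE
\FOR{$k=0,1,2,\dotsc$}
\IF{$c^Td>0$}
\STATE stop and report ``$0\notin[c,d]$'';
\ENDIF
\STATE $e=c-d$;~ $\beta=c^Te$;~
$W=I-\dfrac{ec^T}{\beta}+\dfrac{cc^T}{\|c\|\sqrt\beta}$;
\STATE $(c,d)=(Wd,Wc)$;
\ENDFOR
\end{algorithmic}
}
\end{alg}

\noindent
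The report is never false. Indeed, if the initial segment contains zero, then so do all its linear images, and their endpoints satisfy $c^Td\le0$. By the number of iterations we mean the number of updates performed, which is the final value of $k$.

One lemma describes the effect of an update.

\begin{lem} \label{step}
Suppose that the distinct vectors $c$ and $d$ satisfy $c^Td\le0$, and that every point on the line $L$ through them has norm at least $\delta>0$. Then $W$ is well defined, every point of $WL$ has norm at least $\delta$, and
\[
\delta^2 ~\le~ \|We\|^2=\beta ~\le~ \|e\|^2-\delta^2 .
\]
\end{lem}

\pf
Since $c$ and $d$ lie on $L$, we have
\[
\beta=\|c\|^2-c^Td\ge\delta^2
\qquad\mbox{and}\qquad
\|e\|^2-\beta=\|d\|^2-c^Td\ge\delta^2 .
\]
In particular $W$ is well defined. For any vector $x$,
\begin{equation} \label{split}
Wx ~=~ \Big(x-\frac{c^Tx}{\beta}\,e\Big) ~+~ \frac{c^Tx}{\sqrt\beta}\,\frac{c}{\|c\|}.
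\end{equation}
The first term is orthogonal to $c$, and hence to the second term. If $x\in L$, then the first term also lies on $L$, because $e$ is parallel to $L$, so $\|Wx\|\ge\delta$. If $x=e$, then the first term vanishes, so $\|We\|^2=\beta$.
\finpf

The main theorem now follows by counting. We read $K$ as $+\infty$ if its denominator is zero.

\begin{thm}[Guo and Lewis] \label{main}
Let $c,d\in\Rn$ be distinct vectors with $0\notin[c,d]$. Then Algorithm \ref{alg} stops with the correct answer within $K$ iterations, where $K$ is given by {\rm (\ref{K})}.
\end{thm}

\pf
If $c^Td>0$, the algorithm stops at once. Otherwise $c$ and $d$ are linearly independent, since $0\notin[c,d]$, so the line through them lies at some distance $\delta>0$ from zero. Computing the squared area of the parallelogram they span in two ways gives
\[
\|c\|^2\|d\|^2-(c^Td)^2=\delta^2\|c-d\|^2 .
\]
Thus the initial segment has squared length $K\delta^2$. By induction, Lemma \ref{step} applies to every update, with this same $\delta$. After $k\ge1$ updates the squared length is therefore at least $\delta^2$ and at most $(K-k)\delta^2$, so $k\le K-1$.
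\finpf

Looking at two updates together gives a much smaller bound.

\begin{cor} \label{log}
In Theorem \ref{main}, unless the algorithm stops at once, it stops within $1+\log_2K$ iterations.
\end{cor}

\pf
Since $We=\sqrt\beta\,c/\|c\|$, the decomposition (\ref{split}) shows
\begin{equation} \label{secant}
(Wx)^T(We)=c^Tx\qquad\mbox{for all } x\in\Rn .
\end{equation}
(This is the secant equation.) Consider two consecutive updates, starting from any current pair $(c,d)$. By Lemma \ref{step}, the squared length after both is the value of $\beta$ for the pair $(Wd,Wc)$, namely
\[
(Wd)^T(Wd-Wc) ~=~ -c^Td ~=~ \frac{\|c-d\|^2-\|c+d\|^2}{4} ~\le~ \frac{\|c-d\|^2}{4}.
\]
So the length, which never increases, at least halves every two updates. After $k\ge1$ updates we obtain
$\delta^2\le4^{-\lfloor k/2\rfloor}K\delta^2\le2^{1-k}K\delta^2$.
\finpf

\section{Traces and quadratic functions} \label{quadratics}
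We turn to the {\em linesearch-free BFGS method} of \cite{GL}. At a point $x$ with $g=\nabla f(x)\ne0$, the method takes $g_+=\nabla f(x+s)$ and replaces $H$ by $H_+$. It moves to $x+s$ if $f(x+s)<f(x)$, and otherwise rejects the step. It stops if it reaches a minimizer.

For strictly convex quadratics, Guo and Lewis prove that updating at a fixed noncritical point eventually produces descent, and that the method converges \cite[Theorems 4.6 and 4.7]{GL}. They combine a Frobenius-norm estimate, an eigenvalue bound and limiting arguments. We replace these by one inequality for the function
\[
\Phi(H)=\tr H+\tr H^{-1}.
\]
Trace potentials are classical \cite{BN}, and we claim no novelty for this one, which to our recollection goes back at least to Ritter \cite{Rit}. We need the standard inverse form of the update (\ref{bfgs}), valid whenever $\tau>0$ \cite[Section 6.1]{NW}:
\begin{equation} \label{inverse}
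H_+^{-1}=H^{-1}-\frac{gg^T}{\rho}+\frac{yy^T}{\tau}.
\end{equation}

\begin{lem} \label{potential}
For the function $f=\frac12\|\cdot\|^2$, the update at any point $x\ne0$ satisfies
\[
\Phi(H)-\Phi(H_+) ~\ge~ \frac{\|x+s\|^2}{x^THx}.
\]
\end{lem}

\pf
Here $g=x$, $y=s$ and $\rho=x^THx=-x^Ts$, and $V=I-uu^T$ is an orthogonal projection. Taking traces in (\ref{bfgs}) and (\ref{inverse}), and then using (\ref{cs}), we find
\[
\Phi(H)-\Phi(H_+) ~=~ (u^THu-1)+\Big(\frac{\|x\|^2}{\rho}-1\Big)
~\ge~ \frac{\|s\|^2+\|x\|^2-2\rho}{\rho}.
\]
The last numerator is $\|x+s\|^2$.
\finpf

\begin{thm}
Let $f(x)=\min f+\frac12\|R(x-\bar x)\|^2$, with $R$ invertible. Start the linesearch-free BFGS method from any point $x_0$ and positive-definite matrix $H_0$, and set $C=\Phi(RH_0R^T)$. Then at most $C^2$ steps are ever rejected, and each iterate $x_k$ with $k\ge1$ satisfies
\[
f(x_k)-\min f ~\le~ \Big(\frac{C^2}{k}\Big)^k\big(f(x_0)-\min f\big).
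\]
In particular, updating at a fixed noncritical point yields descent within $C^2$ updates, and the iterates reach $\bar x$ or converge to it.
\end{thm}

\pf
Replacing $x$ by $R(x-\bar x)$ and $H$ by $RHR^T$ replaces $s$, $y$, $V$ and $H_+$ by $Rs$, $R^{-T}y$, $RVR^{-1}$ and $RH_+R^T$. We may therefore assume $f=\frac12\|\cdot\|^2$. By Lemma \ref{potential}, the positive numbers $\Phi(H_k)$ never increase, so $x_k^TH_kx_k\le C\|x_k\|^2$. Summing the inequality in the lemma shows that the ratios $r_k=\|x_k+s_k\|^2/\|x_k\|^2$ satisfy
\[
\sum_k r_k\le C^2 .
\]
Every rejected step has $r_k\ge1$, which proves the first claim. Since $f(x_{k+1})\le r_kf(x_k)$ whether or not the step is rejected, the second follows from the arithmetic-geometric mean inequality.
\finpf

\noindent
The last step, which turns a bound on a sum into a superlinear rate, is borrowed from Rodomanov and Nesterov \cite{RN}.

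\section{Traces and the unit ball} \label{ball}
Lastly we consider updating at the minimizer of the Euclidean norm, where the subdifferential is the unit ball. Starting from a unit vector $g$ and a positive-definite matrix $H$, we apply (\ref{bfgs}) with
\begin{equation} \label{iteration}
g_+=u=\frac{s}{\|s\|},
\end{equation}
replace $(g,H)$ by $(g_+,H_+)$, and repeat. Write $\sigma=\|s\|$ and $\alpha=-u^Tg$. Then $\rho=\sigma\alpha$, so $0<\alpha\le1$, and $\tau=\sigma(1+\alpha)>0$. In this case the update has a convenient symmetric form.

\begin{lem} \label{symmetric}
For the iteration {\rm (\ref{iteration})} we have
\[
H_+=MHM+\frac{\sigma\,uu^T}{(1+\alpha)^2},
\qquad\mbox{where}\quad M=I-\frac{uu^T}{1+\alpha}.
\]
\end{lem}

\pf
The symmetric matrix $M$ equals $V-ug^T/(1+\alpha)$. Since $VHg=0$, it follows that $MHM=VHV^T+\sigma\alpha\,uu^T/(1+\alpha)^2$. Now compare with (\ref{bfgs}), in which $ss^T/\tau=\sigma\,uu^T/(1+\alpha)$.
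\finpf

The first two inequalities below are \cite[Theorem 7.4]{GL}. The final assertion is \cite[Conjecture 7.3]{GL}, of which we know no earlier proof.

\begin{thm}
Each step of the iteration {\rm (\ref{iteration})} satisfies
\[
\det H_+\le\tfrac12\det H,\qquad
\lambda_{\max}(H_+)\le\lambda_{\max}(H),\qquad
\tr H_+\le\tr H-\tfrac12\|s\| .
\]
Consequently $\sum_k\|s_k\|\le2\tr H_0$, and the trial steps $s_k$ converge to zero.
\end{thm}

\pf
By (\ref{det}), the ratio of the determinants is $\alpha/(1+\alpha)\le\frac12$. Next, observe that
\[
M^2=I-\frac{1+2\alpha}{(1+\alpha)^2}\,uu^T .
\]
Set $\lambda=\lambda_{\max}(H)$. Since $\sigma=\|Hg\|\le\lambda$, Lemma \ref{symmetric} gives, in the semidefinite order,
\[
H_+ ~\preceq~ \lambda\Big(M^2+\frac{uu^T}{(1+\alpha)^2}\Big) ~\preceq~ \lambda I .
\]
Finally, (\ref{cs}) says that $u^THu\ge\sigma/\alpha$, so taking traces in the lemma yields
\[
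\tr H-\tr H_+ ~=~ \frac{(1+2\alpha)\,u^THu-\sigma}{(1+\alpha)^2}
~\ge~ \frac{\sigma}{\alpha(1+\alpha)} ~\ge~ \frac{\sigma}{2}.
\]
The traces are positive, so summing this inequality completes the proof.
\finpf

\section{Conclusion}
BFGS rescaling separates zero from a segment because it shrinks the segment while keeping the line through it away from zero. Following these two quantities separately, instead of their ratio, gives the theorem of Guo and Lewis in a few lines, together with a logarithmic bound. For quadratics and the unit ball, a trace takes over the role of the squared length.

The segment argument relies on zero lying outside the affine hull of the set, so it does not settle termination for general polytopes. For the unit ball we have shown that the step lengths are summable, but not that they decay at the linear rate seen in the experiments of \cite{GL}.

\end{document}
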